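\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\newcommand{\bp}{\bar\pi}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\trel}{t_{\rm rel}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Optimal Hamiltonian drifts on surfaces]{Optimal Hamiltonian drifts for Langevin samplers on surfaces: rate function, variance and relaxation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A drift that preserves the Gibbs measure can improve the large deviations rate function, the asymptotic variance and the relaxation time of a Langevin sampler. We determine, up to constants depending on the state space and the target, the least entropy production needed to reach prescribed values of all three, each taken in the worst case over observables. The state space is a closed oriented surface, the target is smooth and positive, and the drift is Hamiltonian, that is, it has a stream function. On the sphere every admissible drift is Hamiltonian. Among such drifts of norm at most $\delta$, the best rate function grows like $(\delta\log\delta)^{2/3}$ and the best inverse variance like $\delta/\sqrt{\log\delta}$. No drift is optimal for two of the criteria: one that is optimal for the variance shortens the relaxation time by at most a factor of order $\log\delta$. The logarithms come from a topological obstruction. On the flat torus, drifts without a stream function avoid it and reach a rate function of order at least $\delta$.
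\end{abstract}

\maketitle

\textbf{AMS}: 60F10, 60J60, 65C05, 35J15, 35P15

\section{Introduction}

To compute expectations under a Gibbs measure $\bp(dx)=\rho(x)dx$, with $\rho$ proportional to $e^{-2U}$, one can run the Langevin equation
\begin{equation}\label{Eq:SDE}
dX_t=[-\nabla U(X_t)+C(X_t)]\,dt+dW_t,\qquad {\rm div}(\rho C)=0,
\end{equation}
and use the ergodic average $t^{-1}\int_0^tf(X_s)ds$. Every such $C$ leaves $\bp$ invariant, and only $C=0$ is reversible. Different choices are usually compared through the rate of relaxation to equilibrium, the asymptotic variance, or the Donsker--Varadhan rate function of the empirical measure.

Rey-Bellet and Spiliopoulos \cite{RS1} proved that adding $C$ increases the rate function and decreases the variance, and that the rate function of a fixed smooth measure is quadratic in the amplitude of $C$. They showed on the circle that the criteria can disagree. Since large drifts are expensive to simulate, they ended by asking for the optimal $C$. We study this question in dimension two, with each criterion taken in the worst case over observables. The cost of a drift is $\|C\|^2=\int|C|^2d\bp$, which is half the entropy production rate.

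Acceleration by irreversible drifts goes back to Hwang, Hwang-Ma and Sheu \cite{HHS}. Optimal linear drifts for Gaussian targets are found in \cite{LNP}, and constant antisymmetric matrices are optimized against discretization error in \cite{ZMSZ}. The large amplitude limit of a fixed drift is described in \cite{CKRZ,DLP,RS2,SW}, and thermodynamic lower bounds on the variance are given in \cite{DGS}. In dimension two, the estimates of Iyer and Zhou \cite{IZ} give cellular flows of size $\delta$ with relaxation rate at least of order $\delta^{2/5}$; see \cite{FLLX} for general targets and \cite{CFIN} for time dependent drifts. For a fixed stream function, Bru\`e, Coti Zelati and Marconi \cite{BCM} bound the enhanced dissipation rate by a multiple of $\delta^{2/3}$ in our units. Their constant depends on the stream function, so it does not limit what optimization can achieve.

We consider drifts $C=\rho^{-1}\nabla^\perp H$ on a closed oriented surface and call them Hamiltonian. They include the drifts $J\nabla U$, with $J$ antisymmetric, of the type simulated in \cite{RS1}. On the sphere they are all the drifts allowed in \eqref{Eq:SDE}.

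Our first main result, Theorem \ref{T:cost}, gives up to constants the least cost at which a Hamiltonian drift meets three prescribed rates, one for each criterion. Our second, Theorem \ref{T:single}, describes the consequences for $\|C\|\le\delta$. The optimal rate function has order $(\delta\log\delta)^{2/3}$, the optimal inverse variance has order $\delta/\sqrt{\log\delta}$, and each optimum excludes optimality for the other two criteria. In particular, although the variance is determined by the curvature of the rate function at its minimum, optimizing the first loses a power of $\delta$ in the second.

The mechanism is as follows. If the variance is much smaller than the time that ergodic averages need to settle, the process must behave like a clock: it has a phase that turns at an almost constant speed. For a Hamiltonian drift this phase must have vortices. The logarithmic energy of a vortex limits the variance. Rare passages near a vortex reset the clock, and they limit the rate function. Finally, planar geometry bounds the speed of the clock by the size of $H$.

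The last step is a non-self-adjoint analogue of the eigenvalue bounds of Hersch \cite{He} and Yang--Yau \cite{YY}. It combines cutoffs on annuli, in the spirit of Korevaar \cite{Ko}, with the positivity of the Jacobian of planar harmonic coordinates, an idea from the work of Alessandrini and Nesi \cite{AN}. The vortex arguments use the ball construction of Jerrard \cite{Je} and Sandier \cite{Sa} and an iteration modeled on that of Moser \cite{Mo}.

Section \ref{S:Main} states the results. Section \ref{S:General} collects inequalities valid in any dimension. The lower bounds on the cost are proved in Sections \ref{S:Stream} and \ref{S:Vortex}, and the optimal drifts are constructed in Section \ref{S:Optimal}.

\section{Main results}\label{S:Main}

Except in Example \ref{Ex:torus} we assume the following.

\medskip
\noindent{\bf (H)} The state space $E$ is a connected, compact, oriented smooth Riemannian surface without boundary, $U$ is smooth, and $C=\rho^{-1}\nabla^\perp H$ for a smooth function $H$ on $E$.
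\medskip

Let $\cL$ be the generator of \eqref{Eq:SDE}, $P_t$ its semigroup, and $\cE(g)=\frac12\int|\nabla g|^2d\bp$. Norms, inner products, adjoints, means, medians and variances refer to $\bp$, and $\|\cdot\|$ is the $L^2$ norm. We write $A\lesssim B$ if $A\le KB$, and $A\asymp B$ if also $B\lesssim A$. The constants $K$ depend on $E$ and $U$, but never on $C$.

The rate function of the empirical measure is $I_C(\mu)=\sup_{u>0}-\int(\cL u/u)\,d\mu$, see \cite{DV}. Let $\mathcal G$ be the set of smooth $g>0$ with $\|g\|=1$. For $g\in\mathcal G$, Theorem 2.3 of \cite{RS1} reads, in variational form,
\begin{equation}\label{Eq:Rate}
I_C(g^2\bp)=\cE(g)+\sup_{\Phi}\int\Big(C\cdot\nabla\Phi-\frac12|\nabla\Phi|^2\Big)g^2d\bp ,
\end{equation}
where $\Phi$ ranges over Lipschitz functions. The asymptotic variance of an observable $f$ of mean zero is $\sigma^2_{f,C}=2\langle f,(-\cL)^{-1}f\rangle$.

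\begin{definition}
With $f$ ranging over functions of mean zero and norm one, set
\[
\Lambda=\inf_{g\in\mathcal G,\ g\ne1}\frac{I_C(g^2\bp)}{\Var g},\qquad
\Sigma=\sup_f\sigma^2_{f,C},\qquad
\trel=\inf\Big\{t:\ \sup_f\|P_tf\|\le\frac12\Big\}.
\]
\end{definition}

For $C=0$, each of $\Lambda$, $1/\Sigma$ and $1/\trel$ is a fixed multiple of the spectral gap. In general $\Sigma\le2/\Lambda\le4\trel$ by Lemma \ref{L:basic}, which explains the ordering of the rates in the next theorem.

\begin{theorem}\label{T:cost}
Let $E$ and $U$ be as in {\bf (H)}. There is $R_0$ such that, whenever $2\le R_1\le R_2\le R_3$ and $R_3\ge R_0$,
\[
\inf\Big\{\|C\|^2:\ \frac1{\trel}\ge R_1,\ \ \Lambda\ge R_2,\ \ \frac1\Sigma\ge R_3\Big\}
\ \asymp\ R_3^2\log R_3+R_1R_3^2+\frac{R_2^2R_3}{(\log R_2)^2},
\]
where the infimum is over Hamiltonian drifts. The same holds with $\|C\|_\infty$ in place of $\|C\|$.
\end{theorem}

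\begin{theorem}\label{T:single}
Let $E$ and $U$ be as in {\bf (H)}. For large $\delta$, the suprema over Hamiltonian drifts with $\|C\|\le\delta$ satisfy
\[
\sup\Lambda\asymp(\delta\log\delta)^{2/3},\qquad
\sup\frac1\Sigma\asymp\frac{\delta}{\sqrt{\log\delta}},\qquad
\sup\frac1{\trel}\asymp\delta^{2/3}.
\]
If such a drift has $\Sigma$ of optimal order, then $\Lambda\lesssim\delta^{1/2}(\log\delta)^{5/4}$ and $1/\trel\lesssim\log\delta$. If it has $\Lambda$ of optimal order, then $1/\trel\lesssim\delta^{2/3}(\log\delta)^{-4/3}$.
\end{theorem}

The lower bounds on the cost pass through a fourth quantity,
\[
\tau=\sup\{\|\cL^{-1}f\|:\ \bp(f)=0,\ \|f\|=1\}.
\]
It is the inverse of the singular value gap of \cite{Ch,EL}, and it measures the time after which ergodic averages begin to converge.

\begin{theorem}\label{T:tau}
Assume {\bf (H)}. Then
\begin{itemize}
\item[(a)] $1/\tau\lesssim1+\Sigma^{1/2}\|C\|$;
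\item[(b)] $1/\tau^{2}\gtrsim\Sigma^{-1}\log(1/\Sigma)$, provided $\Sigma$ is smaller than a constant depending on $E$ and $U$;
\item[(c)] $1/\tau\gtrsim\Lambda/\log\Lambda$, provided $\Lambda\ge2$.
\end{itemize}
\end{theorem}

\begin{remark}
The constant $\Lambda$ describes the rate functions $\tilde I_{f,C}$ of all ergodic averages at once. The Legendre transform of Lemma \ref{L:basic}(b) gives, for continuous $f$ of mean zero and $\ell>0$,
\[
\tilde I_{f,C}(\ell)\ge\frac{\Lambda\,\ell^2}{4\|f\|^2+2\ell\|f\|_\infty}.
\]
No constant larger than $8\Lambda$ can replace $\Lambda$ here. Indeed, given $g\in\mathcal G$, let $f$ be $\min(g-1,1)$ minus its mean. Then $\|f\|_\infty\le2$ and $\ell=\int fg^2d\bp\ge\|g-1\|^2\ge\max(\|f\|^2,\Var g)$.
\end{remark}

The next example shows that the stream function is needed. It is verified in Subsection \ref{SS:Completion}.

\begin{example}\label{Ex:torus}
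On the flat torus with coordinates $(z,\theta)\in(\mathbb R/\mathbb Z)^2$ and $U=0$, let
\[
C=N\partial_\theta-N^2s'(N\theta)\,\partial_z ,
\]
where $N$ is a positive integer and $s$ is a fixed smooth nonconstant function of period one. This drift has nonzero flux through a closed curve, so it is not Hamiltonian. It satisfies $\Lambda\gtrsim N^2\asymp\|C\|_\infty$, and hence $1/\Sigma\gtrsim\|C\|_\infty$.
\end{example}

\section{The Donsker--Varadhan functional and the resolvent}\label{S:General}

By the definition of $\Sigma$ we have $\cE(g)\le\frac12\Sigma\|\cL g\|^2$. If $f$ has mean zero, $z>0$ and $\phi=(z-\cL)^{-1}f$, then $\|f\|^2=z^2\|\phi\|^2+2z\cE(\phi)+\|\cL\phi\|^2$. Hence
\begin{equation}\label{Eq:Res}
\|\phi\|\le\tau\|f\|,\qquad\cE(\phi)\le\tfrac12\Sigma\|f\|^2 .
\end{equation}
The same holds for $\cL^*$. For real $u\in\mathcal C^2$ and smooth $\Theta$ we have
\begin{equation}\label{Eq:Kato}
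\|\cL\Theta(u)\|_1\le\big(\|\Theta'\|_\infty+\|\Theta''\|_{L^1(\mathbb R)}\big)\|\cL u\|_1 .
\end{equation}
To see this, write $\cL\Theta(u)=\Theta'(u)\cL u+\frac12\Theta''(u)|\nabla u|^2$ and use $\int\cL\Theta_1(u)d\bp=0$ with $\Theta_1''=|\Theta''|$.

For real $g$ define
\[
\cS(g)=\sup_{t>0}\frac1t\langle g,g-P_tg\rangle=\sup_{t>0}\frac1{2t}\,\mathbb E_{\bp}|g(X_t)-g(X_0)|^2 .
\]
Composing $g$ with a $1$-Lipschitz function does not increase $\cS$, and $\cS(g)\le\|g\|_\infty\|\cL g\|_1$. Let $\lambda(f)$ be the principal eigenvalue of $\cL+f$. Recall from \cite{DV,RS1} that
\[
\lambda(f)=\sup_{g\in\mathcal G}\Big\{\int fg^2d\bp-I_C(g^2\bp)\Big\}.
\]
For smooth $f$ the supremum is attained, and both sides are continuous in the uniform norm.

\begin{lemma}\label{L:basic}
{\rm (a)} $\tau^2\le\frac43\Sigma\,\trel$.

{\rm (b)} If $f$ is continuous with mean zero and $\|f\|_\infty<\Lambda$, then $\lambda(f)\le\|f\|^2/(\Lambda-\|f\|_\infty)$.

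{\rm (c)} $\cS(g)\le I_C(g^2\bp)$ for $g\in\mathcal G$.

{\rm (d)} $\Sigma\le2/\Lambda\le4\trel$.
\end{lemma}

\begin{proof}
(a) We have $\|g\|^2-\|P_tg\|^2=2\int_0^t\cE(P_sg)ds\le t\Sigma\|\cL g\|^2$. Take $g$ of mean zero and $t=\trel$.

(b) Expanding $g$ around its mean gives $\int fg^2d\bp\le2\|f\|(\Var g)^{1/2}+\|f\|_\infty\Var g$. Subtract $\Lambda\Var g$ and maximize over the value of $\Var g$.

(c) With $\mu=g^2\bp$ we have $\frac d{dt}\int\log P_tg\,d\mu\ge-I_C(\mu)$. By Jensen's inequality, $\langle g,P_tg\rangle=\int(P_tg/g)d\mu\ge e^{-tI_C(\mu)}$.

(d) The first inequality follows from (b), since $\sigma^2_{f,C}$ is the second derivative of $\beta\mapsto\lambda(\beta f)$ at zero. The second follows from (c) with $t=\trel$.
\end{proof}

\begin{lemma}\label{L:slow}
{\rm (a)} $\Var g\le4\tau\cS(g)$.

{\rm (b)} If $g\ge0$, $\cS(g)\le a\|g\|^2$ and $6a\Sigma\le1$, then $\|g\|\le(2+17a\tau)\|g\|_1$.
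\end{lemma}

\begin{proof}
Let $g_0=g-\bp(g)$. Since $\int_0^tP_sg_0\,ds=(P_t-1)\cL^{-1}g_0$, we have
\[
t\Var g-\tfrac12t^2\cS(g)\le\int_0^t\langle g_0,P_sg_0\rangle ds\le2\tau\Var g .
\]
Taking $t=4\tau$ gives (a). For (b) let $\|g\|=1$. If $a\tau\le1/8$, then (a) gives $\|g\|_1^2\ge1/2$. Otherwise $z=1/(64a\tau^2)\le a$. Using $\langle g,P_tg\rangle\ge(1-at)_+$ and \eqref{Eq:Res},
\[
\frac1{3a}\le\langle g,(z-\cL)^{-1}g\rangle\le\frac{\|g\|_1^2}z+z\tau^2+\frac\Sigma2\le64a\tau^2\|g\|_1^2+\frac1{64a}+\frac1{12a}.
\]
Hence $17a\tau\|g\|_1\ge1$.
\end{proof}

\begin{lemma}\label{L:test}
Let $f$ be H\"older continuous, and suppose that $|\langle f,\cL^*\phi\rangle|\le A\|\phi\|_\infty+B\,\cE(\phi)^{1/2}$ for all $\phi\in\mathcal C^2$. Then $\Var f\le8\tau A\osc f+\Sigma B^2$.
\end{lemma}

\begin{proof}
Assume that $f$ has mean zero, and put $z=1/(4\tau)$ and $\phi=(z-\cL^*)^{-1}f$. Then $\|\phi\|_\infty\le4\tau\osc f$, and by \eqref{Eq:Res}
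\[
\|f\|^2=z\langle f,\phi\rangle-\langle f,\cL^*\phi\rangle\le\tfrac14\|f\|^2+4\tau A\osc f+B(\Sigma/2)^{1/2}\|f\| .
\]
The last term is at most $\frac14\|f\|^2+\frac12\Sigma B^2$.
\end{proof}

\section{Stream functions and the speed of averaging}\label{S:Stream}

Let $*$ be the Hodge star and $\kappa=\rho/2$. Regarding $\bp$ as a $2$-form, we have
\begin{equation}\label{Eq:Forms}
(C\cdot\nabla g)\,\bp=dH\wedge dg,\qquad(\cL g)\,\bp=d(\kappa*dg+H\,dg),
\end{equation}
and $\cL^*$ is obtained by changing the sign of $H$. We first find a slow observable for any operator of this form. The essential point is that the bound is linear in $M$.

\begin{proposition}\label{P:Hersch}
Let $\kappa>0$ and $H$ be any smooth functions on $E$ with $\kappa^2+H^2\le M^2$, and let $\mu$ be a probability measure without atoms. There is a H\"older continuous $g:E\to[0,2]$ with $\mu(g\ge1)\ge1/K$ and $\mu(g=0)\ge1/2$, such that
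\begin{equation}\label{Eq:Hersch}
\Big|\int_Eg\,d(\kappa*d\phi-H\,d\phi)\Big|\le KM\|\phi\|_\infty\qquad\text{for all }\phi\in\mathcal C^2 .
\end{equation}
Here $K$ depends only on the genus of $E$.
\end{proposition}

\subsection{A cutoff function on a square}

\begin{lemma}\label{L:cutoff}
Let $b,c$ be smooth near $[-2,2]^2$ with $b^2<4c\le4$, and let
\[
Ag=\partial_x(g_x+bg_y)+\partial_y(cg_y).
\]
There is a smooth $\varphi:\mathbb R^2\to[0,1]$, equal to $1$ on $[-1,1]^2$ and supported in $[-2,2]^2$, for which $\iint|A\varphi|\,dx\,dy$ is bounded by a universal constant.
\end{lemma}

\begin{proof}
The constraint on $(b,c)$ is convex. So the coefficients extend from $[-2,2]\times[1,2]$ to the cylinder $Q=(\mathbb R/5\mathbb Z)\times[1,2]$ with the constraint preserved. Solve $Ah=0$ on $Q$, with $h=0$ at $y=1$ and $h=1$ at $y=2$. By the maximum principle, $k=h_y$ is nonnegative on $\partial Q$.

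We claim that $k\ge0$ in $Q$. Differentiating the equation in $y$ gives $k_{xx}+(bk)_{xy}+(ck)_{yy}=0$. Given a smooth $\psi\ge0$, solve $w_{xx}+bw_{xy}+cw_{yy}=-\psi$ with $w=0$ on $\partial Q$. Then $w\ge0$, so its outer normal derivative is nonpositive. Green's formula gives
\[
\iint_Q\psi k=-\int_{\partial Q}ck\,\partial_\nu w\ge0 ,
\]
which proves the claim.

The flux $q=\int ch_y\,dx$ does not depend on $y$. Therefore $q=\iint_Qck\le\iint_Qk=5$. Put $\Gamma(h)=h_x^2+bh_xh_y+ch_y^2$. Multiplying the equation by $h$ and integrating gives $\iint_Q\Gamma(h)=q\le5$.

Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$. Set $\varphi=\Theta(2-|x|)$ for $|y|\le1$, and $\varphi=\Theta(2-|x|)\Theta(1-h)$ for $1\le y\le2$. Treat $-2\le y\le-1$ in the same way after reflecting $y$. Since $Ax=Ah=0$ and $\Gamma(x)=1$, the chain and product rules give $|A\varphi|\le K(1+\Gamma(h))$.
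\end{proof}

The integral $\iint|A\varphi|$ is invariant under dilations, so the lemma holds on squares of any size.

\subsection{Proof of Proposition \ref{P:Hersch}}

Suppose first that the genus $\gamma$ is at least one.

\emph{Step 1: a flat metric.} Let $T=\kappa*+H$, acting on $1$-forms, and let $\alpha_0$ be closed but not exact. By the Fredholm alternative there is a smooth $u$ such that $\alpha=\alpha_0+du$ satisfies $dT\alpha=0$. Define local coordinates, up to translations, by
\[
dx=\alpha,\qquad dy=M^{-1}T\alpha .
\]
The form $dx\wedge dy$ is positive off the zero set $Z$ of $\alpha$.

Locally $\alpha$ is the differential of a solution of a smooth elliptic equation without zeroth order term, and $\alpha\not\equiv0$. By the theorem of Hartman and Wintner \cite{HW}, in an isothermal coordinate $\zeta$ at a zero we have $\alpha={\rm Re}(a\zeta^nd\zeta)+o(|\zeta|^n)$ with $a\ne0$ and $n\ge1$. Thus $(x,y)$ is a branched cover of degree $n+1$ there. By the Poincar\'e--Hopf theorem the orders $n$ sum to $2\gamma-2$. So $dx^2+dy^2$ is a flat metric on $E$ with at most $2\gamma-2$ cone points, whose total angle is bounded in terms of $\gamma$. Distances in this proof refer to this metric.

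Since $T^2=2HT-(\kappa^2+H^2)$, we find
\[
dT\,dg=M\,Ag\;dx\wedge dy,\qquad b=\frac{2H}M,\quad c=\frac{\kappa^2+H^2}{M^2},
\]
and $b^2<4c\le4$.

\emph{Step 2: packing.} We claim that for $s\le R$, a subset of a closed ball $B(p_0,R)$ with mutual distances greater than $s$ has at most $K(R/s)^2$ points.

Let $Z'=Z\cup\{p_0\}$. At most $|Z'|$ of the points lie within $s/2$ of $Z'$. For any other point $p$, a shortest path from $Z'$ to $p$ is a straight segment. It starts at some $z\in Z'$ in a direction $\theta_p$ and has length $l_p\in(s/2,R]$. The open Euclidean disc of radius $l_p$ is isometrically immersed around $p$, with $z$ on its boundary. Suppose that another point $p'$ has the same $z$, with $|l_p-l_{p'}|\le s/8$ and $|\theta_p-\theta_{p'}|\le s/(8R)$. Then its segment lies in this disc and ends within $s/4$ of $p$, which is impossible. Counting lengths and directions proves the claim.

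\emph{Step 3: the observable.} Let $4r>0$ be the infimum of the radii of closed balls of $\mu$-measure at least $1/4$. Some ball of radius $8r$ has measure at least $1/4$. By Step 2 there is then $p_0$ with $\mu(B(p_0,r))\ge1/K$, while $\mu(B(p_0,3r))<1/4$.

Put $s=r/(13\gamma)$, and choose $t\in[r,2r]$ with $|\dist(p_0,z)-t|\ge3s$ for all $z\in Z$. By Step 2 the set $\{\dist(p_0,\cdot)=t\}$ is covered by at most $K$ closed balls of radius $s$ centered on it. Around each center a Euclidean disc of radius $3s$ is immersed in $E\setminus Z$. Apply Lemma \ref{L:cutoff} to the square $[-2s,2s]^2$ in each disc. Push the cutoffs forward to $E$ by summing over preimages, and add them. The result is a smooth $\psi\ge0$, supported in $B(p_0,3r)$, with $\psi\ge1$ on $\partial B(p_0,t)$ and $\int|dT\,d\psi|\le KM$.

Let $g=1$ on $B(p_0,t)$ and $g=\Theta(\psi)$ elsewhere. Then $g$ is smooth, $\mu(g=1)\ge1/K$ and $\mu(g\ne0)\le1/4$. The proof of \eqref{Eq:Kato} gives $\int|dT\,dg|\le KM$, and \eqref{Eq:Hersch} follows by integration by parts.

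If $E$ is a sphere, take a conformal branched double cover of $E$ by a torus. Lift $\kappa$ and $H$, and give half of $\mu$ to each sheet. The star on $1$-forms commutes with the lift. So the function constructed on the torus, summed over the two sheets, has the required properties. \qed

\subsection{Proof of Theorem \ref{T:tau}(a)}

Let $H$ have mean zero. Since $C\cdot\nabla H=0$, we have $|\langle H,\cL^*\phi\rangle|\le\cE(H)^{1/2}\cE(\phi)^{1/2}$, and Lemma \ref{L:test} gives $\|H\|^2\le\Sigma\,\cE(H)$. With a large constant $K_1$, put
\[
M=\max\kappa+K_1(\Sigma\,\cE(H))^{1/2},\qquad F=\frac1{1+H^2/M^2},\qquad\tilde H=M\arctan(H/M).
\]
Because $d\tilde H=F\,dH$, formula \eqref{Eq:Forms} gives
\[
F\,(\cL^*\phi)\,\bp=d(F\kappa*d\phi-\tilde H\,d\phi)-\kappa\,dF\wedge*d\phi .
\]
Apply Proposition \ref{P:Hersch} to $F\kappa$, $\tilde H$ and $\bp$, with $2M$ in place of $M$, and set $f=gF$. Since $|\nabla F|\le|\nabla H|/M$,
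\[
|\langle f,\cL^*\phi\rangle|\le2KM\|\phi\|_\infty+2M^{-1}\cE(H)^{1/2}\cE(\phi)^{1/2}.
\]
Lemma \ref{L:test} yields $\Var f\le32KM\tau+4K_1^{-2}$.

On the other hand $\bp(F<1/2)\le K_1^{-2}$. For large $K_1$ we thus have $\bp(f\ge1/2)\ge1/(2K)$ and $\bp(f=0)\ge1/2$, so that $\Var f\ge1/(16K)$. Hence $M\tau\gtrsim1$. As $\cE(H)\lesssim\|C\|^2$, this proves (a). \qed

\section{Vortices, the asymptotic variance and the rate function}\label{S:Vortex}

In this section functions may be complex valued. We identify $\mathbb C$ with $\mathbb R^2$ and write $\xi\cdot\xi'$ for the Euclidean product.

\subsection{The rotating mode and its vortices}

\begin{lemma}\label{L:mode}
Suppose that $\eta=\Sigma/\tau\le1/4$. There are $\omega\in[1/\tau,2/\tau]$ and a smooth $G:E\to\mathbb C$ of mean zero such that, with $u=G/\max(1,|G|)$,
\[
\cE(G)\le\Sigma/\tau^2,\qquad\big\||G|-1\big\|\le3\sqrt\eta,\qquad\|\cL G-i\omega u\|\le4\sqrt\eta\,\omega .
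\]
\end{lemma}

\begin{proof}
On functions of mean zero write $(-\cL)^{-1}=S+B$, with $S$ self-adjoint and $B$ skew-adjoint. Then $\|S\|=\Sigma/2$, so $b=\|B\|$ lies in $[7\tau/8,\tau]$. Since $B$ is real and compact, there is a unit vector $f$ with $Bf=ibf$. It is smooth by elliptic regularity.

The function $(-\cL)^{-1}f=ibf+Sf$ has norm at least $b$. Let $G$ be its normalization, and let $\omega=1/b$. Then
\[
\|\cL G-i\omega G\|\le\frac{\Sigma}{2b^2}\le D:=\frac\Sigma{\tau^2}.
\]
This gives $\cE(G)\le D$ and $\|P_tG-e^{i\omega t}G\|\le Dt$. Consequently $\langle|G|,P_t|G|\rangle\ge1-Dt$, that is, $\cS(|G|)\le D$. By Lemma \ref{L:slow}(a), $\||G|-1\|^2\le2\Var|G|\le8\eta$. The last bound follows because $|G-u|\le||G|-1|$.
\end{proof}

The next lemma says that a rotating field must be small somewhere, and that the set where it is small can shrink only at the price of energy.

\begin{lemma}\label{L:vortex}
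There are $c_0>0$ and $K$ with the following property. Let $Y\in\mathcal C^2(E;\mathbb C)$, let $|u|\le1$, and let $\omega>0$. Suppose that
\[
\|\cL Y-i\omega u\|_1+\cE(Y)\le c_0\omega,\qquad\bp\big(|u|<3/4\ \text{ or }\ |Y-u|>1/4\big)\le c_0 .
\]
Then $\bp(|Y|\le1/2)\ge\exp(-K(1+\cE(Y)))$.
\end{lemma}

\begin{proof}
Let $L=K_1(1+\cE(Y))$ with $K_1$ large, and suppose that $\bp(|Y|\le1/2)\le e^{-8L}$. By the coarea formula and Sard's theorem, $|Y|$ has a regular value $t\in(1/4,1/2)$ whose level set has length at most $e^{-3L}$. Cover each component by a closed ball whose radius is its length. Whenever two balls meet, replace them by one that contains both and whose radius is the sum of theirs. We obtain finitely many disjoint balls of total radius at most $e^{-3L}$. Their complement is connected, has measure close to one, and misses the level set. So $|Y|>1/4$ there.

Following \cite{Je,Sa}, let the radii grow like $e^s$ for $0\le s\le L$, merging balls as above when they meet. The annuli swept out are disjoint. By the Cauchy--Schwarz inequality on each circle,
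\[
\int_0^L\sum_{B}\big({\rm diam}\,Y(\partial B)\big)^2ds\lesssim\cE(Y),
\]
where the sum is over the balls present at time $s$. For large $K_1$ there is therefore a time at which ${\rm diam}\,Y(\partial B)\le1/20$ for every ball. Their total radius is at most $e^{-2L}$.

For each of these balls choose $\psi_B:\mathbb C\to\mathbb R$ that equals a branch of the argument near $Y(\partial B)$ and has universally bounded first and second derivatives. Define $\alpha=d(\psi_B(Y))$ in $B$, and $\alpha=d\arg Y$ outside the balls. This is a closed $\mathcal C^1$ form on $E$. Since $H$ is single valued, Stokes' theorem gives
\[
\int_Ed(\kappa*\alpha+H\alpha)=0 .
\]
Locally the integrand is $\cL(\psi(Y))\,\bp$, where $\psi$ is $\psi_B$ or a branch of the argument, and
\[
\cL(\psi(Y))=\omega\,\nabla\psi(Y)\cdot iu+O\big(|\cL Y-i\omega u|+|\nabla Y|^2\big).
\]
The function $\nabla\psi(Y)\cdot iu$ is bounded. Outside a set of measure $c_0+Ke^{-4L}$ it equals ${\rm Re}(u/Y)\ge1/2$. For small $c_0$ and large $K_1$ the integral is thus positive, a contradiction.
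\end{proof}

\subsection{Proof of Theorem \ref{T:tau}(b)}

Let $D=\Sigma/\tau^2$. We must show that $D\gtrsim\log(1/\Sigma)$, so we may assume $D\le\log(1/\Sigma)$. Then $\eta=(\Sigma D)^{1/2}\le\Sigma^{1/3}$ for small $\Sigma$. The function $G$ of Lemma \ref{L:mode} satisfies the hypotheses of Lemma \ref{L:vortex}, and $\bp(|G|\le1/2)\le36\eta$. Hence $\log(1/(36\eta))\le K(1+D)$. \qed

\subsection{The nonlinear Poisson operator}

For real $V$ let
\[
\cH(V)=e^{-V}\cL e^V=\cL V+\tfrac12|\nabla V|^2 .
\]
This operator is convex in $V$. Its reversible version appears in the nonlinear Poisson equation of \cite{RS1}.

\begin{lemma}\label{L:Harnack}
Let $V\in\mathcal C^2$ have median zero and satisfy $\cH(V)\le a$, where $1/\tau\le a\le1/(6\Sigma)$. Then for $t>0$,
\[
\bp(|V|\ge t)\le K\exp\Big(-\frac{e^{t/2-Ka\tau}}{K(1+a)}\Big).
\]
\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{Eq:Power}
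\cL e^{pV}=p\,e^{pV}\Big(\cH(V)-\frac{1-p}2|\nabla V|^2\Big).
\end{equation}
Let $g=e^{pV}$ with $|p|\le1/4$. If $p<0$, then $P_tg\ge e^{pat}g$. If $p>0$, then $P_t(g^3)\le e^{3pat}g^3$, and the Cauchy--Schwarz inequality gives
\[
\|g\|^4\le\mathbb E_{\bp}[g(X_0)g(X_t)]\ \mathbb E_{\bp}[g(X_t)^3/g(X_0)]\le\langle g,P_tg\rangle\,e^{3pat}\|g\|^2 .
\]
In both cases $\cS(g)\le3|p|a\|g\|^2$.

Fix a sign and put $g_j=\exp(\pm2^{-j-2}V)$, so that $\cS(g_j)\le2^{-j}a\|g_j\|^2$. Let $J$ be the least integer with $2^J\ge32a\tau$. By Lemma \ref{L:slow}(a), $\Var g_J\le\|g_J\|^2/8$. Since $g_J$ has median one, it follows that $\|g_J\|\le2$. For $j<J$, Lemma \ref{L:slow}(b) gives
\[
\|g_j\|\le2^{J-j+1}\|g_j\|_1=2^{J-j+1}\|g_{j+1}\|^2 .
\]
Iterating, $\log\|g_0\|\lesssim2^J\lesssim a\tau$.

Integrating \eqref{Eq:Power} with $p=\pm1/2$ gives $\cE(g_0)\le a\|g_0\|^2$. Therefore $\|g_0\|_{H^1}^2\lesssim(1+a)e^{Ka\tau}$. The lemma now follows from Trudinger's inequality \cite{Tr}, which states that $\int\exp(g^2/(K\|g\|^2_{H^1}))\,d\bp\le K$ on a closed surface.
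\end{proof}

\subsection{Proof of Theorem \ref{T:tau}(c)}

Fix a small $\epsilon>0$ and then a large $n$. Suppose that $\Lambda\tau\ge n\log\Lambda$. We derive a contradiction, and the constants below do not depend on $\epsilon$ or $n$. We may assume $\Lambda\tau\ge2\epsilon^{-2}$, so that $\eta\le\epsilon^2$ by Lemma \ref{L:basic}(d). Take $G$, $u$ and $\omega$ from Lemma \ref{L:mode}. Then $\omega\le\epsilon^2\Lambda$ and $|\bp(u)|\le3\epsilon$.

Put $\beta=\epsilon\Lambda$. For a real Lipschitz $h$ with $|h|\le1$, the logarithm $V$ of the principal eigenfunction of $\cL+\beta h$ is $\mathcal C^2$ and satisfies
\begin{equation}\label{Eq:Tilt}
\cH(V)=\lambda(\beta h)-\beta h,\qquad\cE(V)=\lambda(\beta h)-\beta\bp(h)\le2\epsilon\beta .
\end{equation}
The equality for $\cE(V)$ comes from integrating the first equation, and the bound from Lemma \ref{L:basic}(b).

\emph{Step 1: a nonlinear rotating field.} For $e\in\{\pm1,\pm i\}$ let $V_e$ correspond to $h=-e\cdot iu$. By \eqref{Eq:Tilt}, the function $\cH(V_e)-\beta\,e\cdot iu$ is a constant of absolute value at most $5\epsilon\beta$. Set
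\[
A=\frac14\sum_eV_e,\qquad Z=\frac14\sum_ee\,V_e,\qquad Y=\frac{2\omega}\beta Z .
\]
Since $\frac14\sum_ee\,(e\cdot\xi)=\xi/2$, we obtain
\begin{equation}\label{Eq:Y}
\|\cL Y-i\omega u\|_1\lesssim\epsilon\omega,\qquad\cE(Y)\lesssim\omega^2/\Lambda\le\epsilon^2\omega .
\end{equation}
Hence $\|\cL(Y-G)\|_1\lesssim\epsilon/\tau$.

Choose the additive constants in the $V_e$ so that both components of $Y-G$ have median zero. If $v$ is one of them, then \eqref{Eq:Kato} and Lemma \ref{L:slow}(a) give $\Var\tanh(v/\sqrt\epsilon)\lesssim\sqrt\epsilon$. Therefore $\bp(|v|>\sqrt\epsilon)\lesssim\sqrt\epsilon$. Together with Lemma \ref{L:mode}, this shows that
\begin{equation}\label{Eq:Close}
\bp\big(|u|<7/8\ \text{ or }\ |Y-u|>3\sqrt\epsilon\big)\lesssim\sqrt\epsilon .
\end{equation}
By \eqref{Eq:Y}, \eqref{Eq:Close} and Lemma \ref{L:vortex},
\begin{equation}\label{Eq:Core}
\bp(|Y|\le1/2)\ge e^{-K\Lambda}.
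\end{equation}

\emph{Step 2: three supersolutions.} For $|\xi|\le1$, the function $A+\xi\cdot Z$ is a convex combination of the $V_e$. Hence
\[
\cH(A+\xi\cdot Z)\le5\epsilon\beta+\tfrac12\beta\,\xi\cdot iu .
\]
Let $q=(1+|Z|^2)^{1/2}$. By convexity, $\cL q\ge(Z/q)\cdot\cL Z$. Applying the last display at each point with $\xi=-Z/q$ gives
\[
\cH(A-q)\le5\epsilon\beta+\beta w,\qquad w=|Z\cdot iu|/q .
\]
Since $Y\cdot iY=0$, we have $w\le\min(1,|Y-u|)$, and so $\bp(w)\lesssim\sqrt\epsilon$.

Let $V_0$ correspond to $h=w$ in \eqref{Eq:Tilt}, and put $A'=\frac12(A-q+V_0)$. Then each of $A$, $V_0$ and $A'$ satisfies $\cH\le a$, with $a=K\sqrt\epsilon\,\beta$. For small $\epsilon$ we have $1/\tau\le a\le1/(6\Sigma)$ and $a\le\Lambda$.

\emph{Step 3: the contradiction.} Apply Lemma \ref{L:Harnack} to these three functions with $t=\beta/(100\omega)\ge\beta\tau/200$. For small $\epsilon$,
\[
t/2-Ka\tau\ge\beta\tau/800\ge(\epsilon n/800)\log\Lambda .
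\]
So all three lie within $t$ of their medians outside a set $E_0$ with
\[
\bp(E_0)\le K\exp\big(-\Lambda^{\epsilon n/800-1}/K\big).
\]
Since $q=A+V_0-2A'$, the oscillation of $|Z|$ outside $E_0$ is at most $8t+1$. That of $|Y|$ is at most $0.16+2\omega/\beta<1/4$. By \eqref{Eq:Close}, $|Y|>3/4$ at some point outside $E_0$. Hence $\{|Y|\le1/2\}\subset E_0$. As $\Lambda\ge2$, this contradicts \eqref{Eq:Core} when $n$ is large. \qed

\section{Optimal drifts}\label{S:Optimal}

One family of drifts attains all the bounds.

\begin{proposition}\label{P:Drift}
Let $N$ be a sufficiently large integer and let $N\sqrt{\log N}\le M\le N^2$. There is a Hamiltonian drift with
\[
\|C\|_\infty\lesssim MN,\qquad\Sigma\lesssim N^{-2},\qquad\trel\lesssim N^2/M^2,\qquad\Lambda\gtrsim\min(N^2,M\log M).
\]
\end{proposition}

\subsection{The stream function}

Consider the sphere with coordinates $(z,\theta)\in[-1,1]\times\mathbb R/\mathbb Z$ and metric $dz^2+r^2d\theta^2$, where $r=1-|z|$. Its area $dm=r\,dz\,d\theta$ is a probability measure. Cut it along the slit $[-3/4,-1/4]\times\{0\}$. Cut $E$ along those edges of a smooth triangulation that are not crossed by a fixed dual spanning tree.

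Both results are, up to bi-Lipschitz equivalence, polyhedral closed discs. So there is an orientation preserving bi-Lipschitz map between them for their path metrics, and we use it to identify them. Then $m$ is comparable to $\bp$, and lengths of gradients are comparable. A Lipschitz function on the sphere that is constant on the slit defines a Lipschitz function on $E$.

Fix a smooth function $s$ of period one and mean zero that vanishes near $0$ and equals $1$ on some interval. Let $k(z)=\min(\max(z,0),1/2)$ and
\[
H_0=M\big(k(z)+r\,s(N\theta)\big).
\]
This function vanishes on the slit, and $|\nabla H_0|\lesssim MN$. Let $H$ be any smooth function on $E$ with $|H-H_0|\le1$ and $|\nabla H|\lesssim MN$, and let $C$ be its drift.

The first term in $H_0$ turns the clock, and the second stirs along the \emph{lanes} $j/N\le\theta\le(j+1)/N$. For Lipschitz $y$ and $\Phi$ we have $\int y\,dH\wedge d\Phi=-\int H\,dy\wedge d\Phi$. So a bounded change in $H$ changes this integral by $O(\int|\nabla y||\nabla\Phi|d\bp)$.

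\begin{lemma}\label{L:solve}
Let $v$ be bounded with $\int v\,dm=0$. There are a Lipschitz function $\Phi$ on $E$ and a function $\hat v\ge0$ with
\[
\|\hat v\|_p+M\|\Phi\|_p\lesssim\|v\|_p\quad(p=2,\infty),\qquad\cE(\Phi)\lesssim\frac{\log M}{M^2}\|v\|^2,
\]
such that for every Lipschitz $y$,
\begin{equation}\label{Eq:Solve}
\Big|\int yv\,dm-\int y\,C\cdot\nabla\Phi\,d\bp\Big|\lesssim\int|\nabla y|\Big(\frac{\hat v}N+|\nabla\Phi|\Big)d\bp .
\end{equation}
If $v$ has $m$-mean zero on every lane, then $\|\Phi\|\lesssim\|v\|/(MN)$.
\end{lemma}

\begin{proof}
Let $\Pi$ denote averaging in $\theta$ over each lane, and let $v_0(\theta)=\int(\Pi v)\,r\,dz$. Define $\phi(\theta)$ and $\psi(z,\theta)$ by
\[
\phi'=2v_0,\quad\phi(0)=0,\qquad\partial_z(r\psi)=r\,\Pi v-2k'v_0,\quad r\psi=0\ \text{ at }z=\pm1 .
\]
These conditions are consistent because $\int v_0\,d\theta=0$ and $\int k'dz=1/2$. Put $\hat v=\Pi|v|+|v_0|+|\psi|/r$. Since $r\ge1/2$ on the support of $k'$, Hardy's inequality in the variable $r^2$ gives $\|\hat v\|_p\lesssim\|v\|_p$. Also $|\psi_z|\lesssim\hat v$.

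Fix a smooth function $\vartheta$ of period one that vanishes near $0$ and satisfies $\int_0^1s\vartheta'=1$. Set $\Phi=\Phi_1+\Phi_2$, where
\[
\Phi_1=\frac{\phi(\theta)\min(1,Mr)}M,\qquad\Phi_2=\frac{\psi\,\vartheta(N\theta)}{MN}.
\]
Both are Lipschitz and vanish on the slit. We have $|\nabla\Phi_2|\lesssim\hat v/M$ and $\cE(\Phi_1)\lesssim M^{-2}\log M\,\|v\|^2$. The other bounds on $\Phi$ are immediate, and $\Phi_1=0$ if $v$ has mean zero on every lane.

Let $H_1$ be obtained from $H_0$ by replacing $r$ with $(r-1/M)_+$. Then $H_1-H$ is bounded, and $dH_1\wedge d\Phi_1+dH_0\wedge d\Phi_2=b\,dz\wedge d\theta$ with
\[
b=\big(k'+r's\,\mathbf 1_{\{r>1/M\}}\big)\phi'+(k'+r's)\,\psi\vartheta'-r\,s'\vartheta\,\psi_z .
\]
Here $s$, $\vartheta$ and their derivatives are evaluated at $N\theta$. Thus $|b|\lesssim\hat v$ and $\Pi b=2k'v_0+\partial_z(r\psi)=r\,\Pi v$.

For fixed $z$, the function $b-rv$ therefore has mean zero across each lane, while $y$ oscillates there by at most $K\int|\nabla y|\,r\,d\theta$. It follows that
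\[
\Big|\iint y\,(b-rv)\,dz\,d\theta\Big|\lesssim\frac1N\int|\nabla y|\,\hat v\,dm .
\]
Replacing $H_0$ and $H_1$ by $H$ gives \eqref{Eq:Solve}.
\end{proof}

The lemma extends to complex functions by linearity. Our range of $M$ gives $\cE(\Phi)\lesssim N^{-2}\|v\|^2$. After an integration by parts, \eqref{Eq:Solve} therefore implies, for smooth $y$,
\begin{equation}\label{Eq:Key}
\Big|\int yv\,dm\Big|\lesssim\Big|\int\Phi\,\cL y\,d\bp\Big|+\frac1N\,\cE(y)^{1/2}\|v\| .
\end{equation}

\subsection{Asymptotic variance}

Let $f$ be smooth with mean zero and norm one, and let $\phi=(-\cL^*)^{-1}f$. Then $\sigma^2_{f,C}=2\cE(\phi)$. Let $\cL_0$ be the reversible generator, and solve $\cL y=\cL_0\phi$ with $\int y\,dm=0$. Then $\cE(y)\le\cE(\phi)$ and $\langle f,y\rangle=\cE(\phi)$.

Applying \eqref{Eq:Key} with $v=y$ gives $\|y\|\lesssim N^{-1}\cE(\phi)^{1/2}$. Since $\cE(\phi)\le\|y\|$, we conclude that $\Sigma\lesssim N^{-2}$.

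\subsection{Relaxation time}

We use Wei's theorem \cite{We}. If $-\cL$ is $m$-accretive on a Hilbert space and $\|(\cL-i\omega)y\|\ge\Psi\|y\|$ for all real $\omega$ and all $y$ in its domain, then $\|e^{t\cL}\|\le e^{\pi/2-t\Psi}$. It therefore suffices to rule out, for a small constant $\epsilon$, a smooth complex $y$ of mean zero and norm one with
\[
\cL y=i\omega y+f,\qquad\|f\|\le\epsilon^2M^2/N^2 .
\]
Such a $y$ has $\cE(y)^{1/2}\le\epsilon M/N\le\epsilon N$, and $\|f\|\le\epsilon^2M$.

Let $F$ be the union of the slit and the closure of $\{dH_0\ne0\}$. Put $\chi_j=\min(1,N^j\dist(\cdot,F))$ for $j=1,2$. Multiply the equation by $\chi_j\overline y$ and integrate. The term containing $H_0$ vanishes, and we obtain
\begin{equation}\label{Eq:Still}
|\omega|\int\chi_j|y|^2d\bp\lesssim\|f\|+\cE(y)+N^j\cE(y)^{1/2}\lesssim\epsilon MN^{j-1}.
\end{equation}

The function $H_0$ is locally constant on the interior of $\{s(N\theta)=0,\ z\notin[0,1/2]\}$ and on that of $\{s(N\theta)=1,\ z\in[0,1/2]\}$. So every lane contains such a strip, of width comparable to $r/N$, at almost every height. Consequently $\chi_2\gtrsim1$ on a fixed proportion of every ball of $E$ of radius $K/N$. The same holds for $\chi_1$ on balls centered in $B=\{r\ge1/2\}$. The Poincar\'e inequality on these balls gives
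\[
1\lesssim\int\chi_2|y|^2d\bp+\epsilon^2,\qquad\int_B|y|^2d\bp\lesssim\int\chi_1|y|^2d\bp+\epsilon^2 .
\]

The first inequality and \eqref{Eq:Still} give $|\omega|\lesssim\epsilon MN$. Now apply \eqref{Eq:Key} with $v=\overline y-a\mathbf 1_B$, where $a$ is constant on each lane and is chosen so that $v$ has mean zero on each lane. Then $\|a\|\lesssim1$ and $\|\Phi\|\lesssim1/(MN)$, so $|\int yv\,dm|\lesssim\epsilon$. This forces $\int_B|y|^2d\bp\gtrsim1$.

The second inequality and \eqref{Eq:Still} now give $|\omega|\lesssim\epsilon M$. Finally apply \eqref{Eq:Key} with $v=\overline y-\int\overline y\,dm$. We get $\|v\|\lesssim\epsilon$, which is impossible because $\|v\|\ge1$. Thus $\trel\lesssim N^2/M^2$. By Lemma \ref{L:basic}(a), we also have $\tau\lesssim1/M$.

\subsection{Rate function}

Let $\Lambda_0=\min(N^2,M\log M)$, let $g\in\mathcal G$, and write $I=I_C(g^2\bp)$. We must show that $\Var g\lesssim I/\Lambda_0$. We may assume that $I/\Lambda_0$ is positive and small. Recall from \eqref{Eq:Rate} that $\cE(g)\le I$.

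First consider $g_+=(g-M^{1/8})_+$. It satisfies $\cS(g_+)\le I$ by Lemma \ref{L:basic}(c), and $\|g_+\|_1\le M^{-1/8}\|g_+\|$. Let $a$ be a small constant times $\Lambda_0$, so that $6a\Sigma\le1$. If $\|g_+\|^2>I/a$, then Lemma \ref{L:slow}(b) gives $1\lesssim M^{-1/8}\log M$, which is false for large $N$. Hence
\begin{equation}\label{Eq:High}
\|g_+\|^2\lesssim I/\Lambda_0 .
\end{equation}

Let $\zeta(h)$ equal $1$ for $h\le M^{1/4}$ and $0$ for $h\ge M^{1/2}$, and let it be affine in $\log h$ in between. Put
\[
y=\int_0^{g^2}\zeta(h)\,dh,\qquad\tilde g=\sqrt y .
\]
Then $|\nabla\tilde g|\le|\nabla g|$, $\tilde g\le M^{1/4}$ and $0\le g-\tilde g\le g_+$. For Lipschitz $\Phi$, two integrations by parts and \eqref{Eq:Rate} give
\begin{align}
\Big|\int y\,C\cdot\nabla\Phi\,d\bp\Big|&=\Big|\int g^2\,C\cdot\nabla\big(\zeta(g^2)\Phi\big)d\bp\Big|\le(2I)^{1/2}\big\|g\nabla\big(\zeta(g^2)\Phi\big)\big\|\nonumber\\
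&\lesssim M^{1/4}I^{1/2}\cE(\Phi)^{1/2}+\frac{I}{\log M}\|\Phi\|_\infty .\label{Eq:Renorm}
\end{align}

Choose $c>0$ so that $v=(\tilde g-c)/(\tilde g+c)$ has $m$-mean zero, and let $d=\|\tilde g-c\|$. Then $|v|\le1$, $c\|v\|\le d$, and
\[
\int yv\,dm=\int(\tilde g-c)^2dm\asymp d^2 .
\]
Moreover $\|v\|\lesssim d$. This is clear if $c\ge1/2$, and otherwise $d\ge1/4$ by \eqref{Eq:High}. Take $\Phi$ and $\hat v$ from Lemma \ref{L:solve}. We have $\|\tilde g\hat v\|\le d\|\hat v\|_\infty+c\|\hat v\|\lesssim d$ and $|\nabla y|\le2\tilde g|\nabla g|$. So \eqref{Eq:Solve} and \eqref{Eq:Renorm} give
\[
d^2\lesssim I^{1/2}d\,\Big(\frac1N+\frac{\sqrt{\log M}}{M^{3/4}}\Big)+\frac I{M\log M}.
\]
Thus $d^2\lesssim I/\Lambda_0$. Since $\Var g\le2d^2+2\|g_+\|^2$, Proposition \ref{P:Drift} is proved. \qed

\subsection{Completion of the proofs}\label{SS:Completion}

\begin{proof}[Proof of Theorem \ref{T:cost}]
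Suppose that $C$ meets the three constraints. By Theorem \ref{T:tau}(b), Lemma \ref{L:basic}(a) and Theorem \ref{T:tau}(c),
\[
\frac1{\tau^2}\gtrsim R_3\log R_3+R_1R_3+\frac{R_2^2}{(\log R_2)^2}.
\]
For large $R_0$ the right side is large, so Theorem \ref{T:tau}(a) gives $\|C\|^2\gtrsim R_3/\tau^2$. This is the lower bound.

For the upper bound take a large constant $K_1$ and set
\[
N=\lceil K_1\sqrt{R_3}\,\rceil,\qquad M=\max\Big(N\sqrt{\log N},\ N\sqrt{K_1R_1},\ \frac{K_1R_2}{\log R_2}\Big).
\]
Then $N\sqrt{\log N}\le M\le N^2$ and $\log M\ge\frac12\log R_2$. The drift of Proposition \ref{P:Drift} meets the three constraints, and $\|C\|_\infty^2\lesssim M^2N^2$ has the stated order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:single}]
The three orders are attained by taking $(R_1,R_2,R_3)$ equal to $(2,R,R)$, $(2,2,R)$ and $(R,R,R)$ in Theorem \ref{T:cost}, with the largest $R$ that the budget allows. Conversely, for $\|C\|\le\delta$ with $\Sigma$ small and $\Lambda\ge2$, Theorem \ref{T:tau} and Lemma \ref{L:basic}(a) give
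\[
\log\frac1\Sigma+\frac1{\trel}\lesssim\Sigma+\Sigma^2\delta^2,\qquad\frac\Lambda{\log\Lambda}\lesssim1+\Sigma^{1/2}\delta .
\]
All remaining assertions follow from these inequalities and $\Sigma\le2/\Lambda\le4\trel$.
\end{proof}

\begin{proof}[Verification of Example \ref{Ex:torus}]
Choose a smooth periodic $\vartheta$ that vanishes near $0$ and satisfies $\int_0^1s\vartheta'=1$. Given $g\in\mathcal G$, choose $c>0$ so that $v=(g-c)/(g+c)$ has mean zero. With $\Pi$ as before, let $v_0=\int\Pi v\,dz$ and
\[
\phi'=v_0,\qquad\psi=\int_0^z(\Pi v-v_0)\,dz,\qquad\Phi=\frac\phi N+\frac{\psi\,\vartheta(N\theta)}{N^2}.
\]
Then $C\cdot\nabla\Phi=\phi'+\psi\vartheta'-s'\vartheta\psi_z$, and its lane average is $\Pi v$. With $\hat v=\Pi|v|+|v_0|+|\psi|$ we have $|C\cdot\nabla\Phi|+N|\nabla\Phi|\lesssim\hat v$. As above, $\|g\hat v\|\lesssim\|g-c\|$. Arguing as for \eqref{Eq:Solve} and using \eqref{Eq:Rate}, we find
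\[
\|g-c\|^2=\int g^2v\,d\bp\lesssim\frac1N\,I_C(g^2\bp)^{1/2}\,\|g\hat v\| .
\]
Hence $\Var g\lesssim N^{-2}I_C(g^2\bp)$.
\end{proof}

\section{Conclusions}

For Hamiltonian drifts on a closed oriented surface we have found, up to constants, the least entropy production that achieves a given worst-case rate function, asymptotic variance and relaxation time. The three criteria lead to different optimal drifts. Variance reduction beyond the order $\delta^{-2/3}$ forces an almost periodic motion and is paid for by slower relaxation. It improves the rate function by no more than a factor $(\log\delta)^{2/3}$.

The constants depend on the target, and we have not tracked them at low temperature or included discretization error. On surfaces of positive genus, Example \ref{Ex:torus} shows that drifts with nonzero flux obey a different law, which we have not determined.

\end{document}
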